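\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,cite}
\title{A Short Proof of Ensemble Stability in a Spatial Evolutionary Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\muL}{\mu_{\Lambda}^{T}}
\begin{document}
\maketitle

\noindent {\bf Abstract}: Mi\c{e}kisz found a three-strategy potential game on the square lattice in which two Nash configurations are stochastically stable under the log-linear dynamics, but only one of them is observed on large tori at a low fixed noise level. We give a short, self-contained proof of this theorem, with an explicit bound. It consists of a one-site inequality, a random-cluster coupling, and a count of circuits. It uses no cluster expansion, coarse graining, correlation inequality, or reflection positivity. With the help of further classical tools, we also recover two companion results for the same game: the low-noise Gibbs state is unique, and if one payoff is raised slightly, the population switches strategies at a single noise level.
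\vspace{3mm}

\noindent PACS: 05.20.-y, 05.50.+q
\vspace{3mm}

\noindent Keywords: spatial games, ensemble stability, dominant ground states, random-cluster representation, Peierls argument.

\section{Introduction}

A population of interacting players often has several Nash equilibria, and one would like to know which of them it adopts when its members occasionally make mistakes \cite{foya,blume,young}. There are two natural ways to ask this question. One may fix the population and let the noise vanish, which leads to {\em stochastic stability} \cite{foya}. Or one may fix a low noise level and let the population grow, which leads to {\em ensemble stability} \cite{miekisz}.

Mi\c{e}kisz \cite[Theorem 1]{miekisz} showed that the answers can differ. His game has three strategies, $A$, $B$, and $C$. The configurations in which everybody plays $B$ or everybody plays $C$ are both stochastically stable, but only the second is low-noise ensemble stable, because it has twice as many cheapest excitations. The proof follows the theory of dominant ground states of Bricmont and Slawny \cite{brsl1,brsl2}. It requires convergent expansions for the free energies of two restricted ensembles, control of their boundary terms, and contours on two scales, the larger of which diverges as the noise vanishes.

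The mechanism is a form of entropic repulsion \cite{bef}, and two recent papers treat it in related models. Lima \cite{lima} compares partition functions of the Blume--Emery--Griffiths model by recoloring random clusters, and then applies Pirogov--Sinai theory. Closest to our work is that of Mihailescu and Peled \cite{mipe} on height functions between two walls, which avoids that theory. They dominate their model stochastically by one with one height fewer and a magnetic field, and then prove decay estimates for the magnetization and the clusters of the dominating model. This gives uniqueness of the Gibbs state and exponential decay of correlations, in two dimensions at all temperatures. Their interactions depend only on height differences, which is not true of the game. However, the idea that an eliminated state acts as a magnetic field is found in their paper, and it is our starting point too.

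Our contribution is a direct route from this idea to the theorem. Summing over the positions of the $A$-players gives an inequality for a single site. Proposition 1 below turns that inequality into the required bound on a finite torus. We need no comparison model, no FKG inequality, no information about the Ising model in a field, and no free energies. The tools are the coupling of Fortuin--Kasteleyn and Edwards--Sokal \cite{fk,es}, a variant of the usual one-bond estimate for random clusters \cite{grimrc}, and the count of circuits due to Peierls \cite{peierls}. We derive the first two on the spot.

In Section 2, we recall the model. In Section 3, we state the theorem and its companion for a perturbed game \cite[Theorem 2]{miekisz}, and explain the argument. Section 4 contains a discussion. The whole proof of the main theorem is in Appendix A. Appendices B and C treat the perturbed game and the thermodynamic limit. They quote classical results and are not needed for the main theorem.

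\section{Spatial Games and Their Stationary States}

Let $\Lambda$ be a rectangle in ${\bf Z}^{2}$ with periodic boundary conditions and sides of length at least $3$, and let $E$ be the set of its nearest-neighbor bonds. A configuration $X$ assigns a strategy $X_{i}\in\{A,B,C\}$ to each $i\in\Lambda$. We write $X^{A}$, $X^{B}$, $X^{C}$ for the constant configurations. Given a symmetric matrix $U$, the player at $i$ earns $\sum_{j}U(X_{i},X_{j})$, where $j$ runs over the four neighbors of $i$.

In the log-linear dynamics with noise level $T>0$, one player at a time is selected at random. This player picks a strategy with probability proportional to $e^{\nu/T}$, where $\nu$ is the payoff that the strategy would earn. The dynamics is reversible \cite{blume,young}, and its stationary state is
\begin{equation}\label{gibbs}
\muL(X)=\frac{e^{-H(X)/T}}{Z},\qquad H(X)=\sum_{\{i,j\}\in E}\bigl(2-U(X_{i},X_{j})\bigr),
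\end{equation}
where $Z$ is the normalizing sum. The constant $2$ is inserted for convenience.

\begin{defi}
A configuration is {\bf stochastically stable} if its probability under $\muL$ has a positive limit as $T\rightarrow 0$ with $\Lambda$ fixed.
\end{defi}

\section{Ensemble Stability}

The following notions were introduced in \cite{miekisz}.

\begin{defi}
The configuration $X^{k}$ is {\bf $\epsilon$-ensemble stable} at the noise level $T$ if $\muL(X_{i}\neq k)<\epsilon$ for all $i\in\Lambda$ whenever both sides of $\Lambda$ are long enough. It is {\bf low-noise ensemble stable} if, for each $\epsilon>0$, it is $\epsilon$-ensemble stable at all sufficiently small $T$.
\end{defi}

\noindent {\bf Example 1} (Example 3 of \cite{miekisz})
$$
U=\begin{array}{c|ccc}
 & A & B & C\\ \hline
A & 1.5 & 0 & 1\\
B & 0 & 2 & 1\\
C & 1 & 1 & 2
\end{array}
$$

Here $H\geq 0$, with equality only at $X^{B}$ and $X^{C}$. Both are therefore stochastically stable, with limiting probability $1/2$. Large populations behave differently. Throughout the paper, $c=10\cdot 9^{4}$.

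\begin{theo}
In Example 1, $X^{C}$ is low-noise ensemble stable. More precisely, if $T\leq 1/4$, $n$ is a positive integer, and both sides of $\Lambda$ exceed $2n$, then for every $i\in\Lambda$
\begin{equation}\label{main}
\muL(X_{i}\neq C)\leq 2c\,e^{-4/T}+2\bigl(1+e^{-4/T}\bigr)^{-n}.
\end{equation}
\end{theo}

Let us describe the idea of the proof, which is given in Appendix A. The $A$-players and the $B$-players interact only by competing for sites. Each site vacated by $B$ becomes available to $A$ at a cost of at most $4$. So, once we sum over the positions of the $A$-players, each $B$-player carries a penalty of at least the factor $1+e^{-4/T}$.

This penalty is tiny, but we can collect it from many players at once. We cut bonds at random in such a way that each remaining cluster either plays $B$ entirely or does not play it at all. A large cluster is then very unlikely to play $B$. It remains to see that a typical cluster is large, and for this it is enough to know that removing a cluster of $B$-players never lowers the weight. The size of the penalty plays no role in that step. This is why we never have to balance a volume term against a surface term.

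In Appendix C we show that for $T\leq 1/4$ the measures $\muL$ converge to a limit $\mu^{T}$, which is the only infinite-volume Gibbs state. Hence \eqref{main} also gives $\mu^{T}(X_{i}=C)\geq 1-2c\,e^{-4/T}$, which is inequality (4.2) of \cite{miekisz}.
\vspace{2mm}

\noindent {\bf Example 2} (Example 4 of \cite{miekisz})
\vspace{2mm}

\noindent The payoffs are those of Example 1, except that $U(B,B)=2+\alpha$ with $\alpha>0$. Now $X^{B}$ is the only stochastically stable configuration.

\begin{theo}
For every $\epsilon>0$ there are $\alpha(\epsilon)>0$ and $T(\epsilon)>0$ with the following property. In Example 2 with $0<\alpha<\alpha(\epsilon)$, there is $T_{c}\in(0,T(\epsilon))$ such that $X^{C}$ is $\epsilon$-ensemble stable for $T_{c}<T<T(\epsilon)$ and $X^{B}$ is $\epsilon$-ensemble stable for $0<T<T_{c}$. Moreover, $(2\alpha/T_{c})\,e^{4/T_{c}}\rightarrow 1$ as $\alpha\rightarrow 0$.
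\end{theo}

In this game each $B$-player receives a reward $e^{2\alpha/T}$, which competes with the penalty. The argument for Theorem 1 decides the winner except in a narrow interval of noise levels, where the two nearly cancel. In Appendix B we show that the winner changes only once in that interval.

\section{Discussion}

The selection of $X^{C}$ in Example 1 comes from a monotonicity property, and no expansion around the ground states is needed to detect it. The bound \eqref{main} also says how large a population is sufficient: at low noise, sides of order $e^{4/T}\log(1/\epsilon)$ will do.

We use the relation $U(A,B)+U(C,C)=U(A,C)+U(B,C)$, which removes any direct interaction between $A$-players and $B$-players. The theory of Bricmont and Slawny needs no such relation and remains more general. In particular, the relation fails for the game with a dominated strategy discussed in Example 5 of \cite{miekisz}, and we make no claim about that game.

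\appendix

\section{}

Here we prove Theorem 1. For $S\subset\Lambda$, let $\partial S$ be the set of bonds with exactly one end in $S$. In the following proposition, $\lambda$ may be arbitrarily close to $1$.

\begin{prop}
Let $0<y\leq 1/18$ and $0<\lambda<1$. Let $f$ be a positive function on subsets of $\Lambda$ such that
\begin{equation}\label{mono}
f(S\cup\{j\})\leq\lambda f(S)\quad\mbox{whenever } j\notin S.
\end{equation}
Choose $S\subset\Lambda$ with probability proportional to $y^{|\partial S|}f(S)$. If $n$ is a positive integer and both sides of $\Lambda$ exceed $2n$, then for every $i\in\Lambda$
$$P(i\in S)\leq c\lambda y^{4}+\lambda^{n}.$$
\end{prop}

{\bf Proof}: Given $S$, cut all bonds of $\partial S$, and cut each other bond independently with probability $y$. Let $F$ be the set of cut bonds. The connected components of the graph $(\Lambda,E\setminus F)$ are called $F$-clusters. The joint law is
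\begin{equation}\label{joint}
P(S,F)\ \propto\ y^{|F|}(1-y)^{|E\setminus F|}\,f(S)\,{\bf 1}\{\partial S\subset F\},
\end{equation}
and the condition $\partial S\subset F$ says that $S$ is a union of $F$-clusters.
\vspace{1mm}

{\em Large clusters avoid $S$.} Fix $F$ and let $K$ be the $F$-cluster of $i$. On unions of clusters that contain $K$, the map $S\mapsto S\setminus K$ is injective, and $f(S)\leq\lambda^{|K|}f(S\setminus K)$. Hence
\begin{equation}\label{large}
P(i\in S\,|\,F)\leq\lambda^{|K|}.
\end{equation}

{\em Cut bonds are rare.} Put $w(F)=\sum_{S:\,\partial S\subset F}f(S)$. Let $e=\{j,k\}\notin F$ and $F'=F\cup\{e\}$. We claim that
$$w(F')\leq 3w(F).$$
The sets in $w(F')$ with $e\notin\partial S$ contribute exactly $w(F)$. From a set with $j\in S$ and $k\notin S$, remove the $F'$-cluster of $j$. This map is injective and does not decrease $f$. The result is a union of $F'$-clusters containing neither $j$ nor $k$, so its boundary lies in $F$. These sets therefore contribute at most $w(F)$, and so do those with $k\in S$ and $j\notin S$. This proves the claim.

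By \eqref{joint}, given the states of all other bonds, $e$ is cut with probability at most $3y/(3y+1-y)\leq 3y$. Thus any $m$ given bonds are all cut with probability at most $(3y)^{m}$.
\vspace{1mm}

{\em Small clusters are rare.} If $|K|\leq n$, then $K$ and its neighbors lie in the square of $(2n+1)^{2}$ sites centered at $i$, which we regard as a part of ${\bf Z}^{2}$. The outer boundary of $K$ is then a circuit of the dual lattice which surrounds $i$ and crosses only cut bonds. At most $m3^{m}$ circuits of length $m$ surround $i$. Since $9y\leq 1/2$,
$$P(|K|\leq n)\leq\sum_{m\geq 4}m(9y)^{m}\leq 10(9y)^{4}=cy^{4}.$$
Averaging \eqref{large} over $F$ gives $P(i\in S)\leq\lambda P(|K|\leq n)+\lambda^{n}\leq c\lambda y^{4}+\lambda^{n}$. \hfill$\Box$
\vspace{3mm}

{\bf Proof of Theorem 1}: Put $x=e^{-1/T}$, so that $x\leq x^{3/4}\leq e^{-3}<1/18$. A configuration is a pair of disjoint sets $\cA$ and $\cB$, the sites that play $A$ and $B$. By the payoff matrix, a bond contributes to $H$ one unit if it is in $\partial\cB$, one further unit if it is in $\partial\cA$, and $1/2$ if both its ends are in $\cA$. There are $2|\cA|-\frac12|\partial\cA|$ bonds of the last kind, so
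\begin{equation}\label{energy}
H=|\partial\cB|+G(\cA),\qquad G(\cA)=\tfrac34|\partial\cA|+|\cA|.
\end{equation}

Let $R(D)=\sum_{\cA\subset D}x^{G(\cA)}$. Adding one site to $\cA$ raises $G$ by at most $4$. Hence, for $j\notin D$,
\begin{equation}\label{onesite}
R(D\cup\{j\})=\sum_{\cA\subset D}\bigl(x^{G(\cA)}+x^{G(\cA\cup\{j\})}\bigr)\geq(1+x^{4})R(D).
\end{equation}
The probability that $\cB=S$ is proportional to $x^{|\partial S|}R(\Lambda\setminus S)$. Proposition 1 with $y=x$ and $\lambda=(1+x^{4})^{-1}$ gives
\begin{equation}\label{boundB}
\muL(X_{i}=B)\leq cx^{4}+(1+x^{4})^{-n}.
\end{equation}

The probability that $\cA=S$ is proportional to $x^{\frac34|\partial S|}\,x^{|S|}\sum_{\cB\subset\Lambda\setminus S}x^{|\partial\cB|}$, and the last sum decreases as $S$ grows. Proposition 1 with $y=x^{3/4}$ and $\lambda=x$ gives
\begin{equation}\label{boundA}
\muL(X_{i}=A)\leq cx^{4}+x^{n}.
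\end{equation}

Since $x\leq(1+x^{4})^{-1}$, adding the two bounds proves \eqref{main}. Given $\epsilon$, the first term of \eqref{main} is below $\epsilon/2$ for all small $T$. For each such $T$, the second is below $\epsilon/2$ when $n$ is large. \hfill$\Box$

\section{}

Here we prove Theorem 2. We write $\beta=1/T\geq 4$, $x=e^{-\beta}$, $N=|\Lambda|$, and $\langle\cdot\rangle$ for the expectation under $\muL$. Let $\rho=|\cB|/N$. By translation invariance, $\muL(X_{i}=B)=\langle\rho\rangle$. Limits are taken as both sides of $\Lambda$ tend to infinity, and the constants in $O(\cdot)$ are absolute. We use three classical facts.

\begin{itemize}
\item[(F1)] For fixed $\alpha$, the limit $p(\beta)=\lim N^{-1}\log Z$ exists and is convex \cite{frve}. By the exponential Chebyshev inequality, $H/N\rightarrow -p'(\beta)$ in probability wherever $p'(\beta)$ exists.

\item[(F2)] For the Ising model in zero field, $\lim N^{-1}\log\sum_{S\subset\Lambda}y^{|\partial S|}=y^{4}+O(y^{6})$ for small $y$ \cite[Section 5.7]{frve}.

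\item[(F3)] The chessboard estimate \cite{fils}, \cite[Section 5]{biskup} holds for any measure of the form \eqref{gibbs} on a square torus of even side. It says the following. Take distinct unit squares and, for each of them, an event depending on its four corners. The probability that all these events occur is at most $\prod_{k}z_{k}^{1/N}$. Here $z_{k}$ is the probability that the $k$-th event occurs on all $N$ unit squares, to which it is carried by successive reflections in lattice lines.
\end{itemize}

The energy is now
\begin{equation}\label{energy2}
H=(1+\alpha/2)|\partial\cB|-2\alpha|\cB|+G(\cA).
\end{equation}
The bound \eqref{boundA} still holds, since its proof used only that the weight of $\cB$ is positive and does not depend on $\cA$. So it is enough to study $\langle\rho\rangle$.
\vspace{2mm}

{\bf Step 1: away from the transition.} We first make \eqref{onesite} two-sided. Splitting off the connected component of $j$ in $\cA$ gives
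$$R(D\cup\{j\})\leq R(D)\Bigl(1+\sum_{K}x^{G(K)}\Bigr),$$
where $K$ runs over connected sets containing $j$. The set $\{j\}$ contributes $x^{4}$. There are at most $16^{m}$ such sets of size $m\geq 2$. Each has $G(K)\geq\max(5,m)$, because $|\partial K|\geq 4$ when $m\leq 4$. Hence there is an absolute constant $a$ such that
\begin{equation}\label{twosided}
\Bigl|\log\frac{R(D\cup\{j\})}{R(D)}-x^{4}\Bigr|\leq ax^{5}\qquad(j\notin D).
\end{equation}

Given $\epsilon$, choose $\beta_{0}\geq 4$ with $2ce^{-4\beta_{0}}<\epsilon/2$ and $2ae^{-\beta_{0}}\leq 1$, and put $T(\epsilon)=1/\beta_{0}$. Define $\beta_{*}$ and $u$ by
$$2\alpha\beta_{*}=e^{-4\beta_{*}},\qquad u=e^{-\beta_{*}}.$$
Then $u\rightarrow 0$ as $\alpha\rightarrow 0$, and from now on we assume that $\alpha$ is small. Both functions $x\pm ax^{2}$ increase for $0<x\leq e^{-\beta_{0}}$, so
$$I=\{\beta\geq\beta_{0}:\ x-ax^{2}\leq u\leq x+ax^{2}\}$$
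is a closed interval. On it $x\leq 2u$, and so $|x-u|\leq 4au^{2}$. Thus $I$ is contained in the open interval $J=(\beta_{*}-5au,\beta_{*}+5au)$, which lies to the right of $\beta_{0}+1$.

The probability that $\cB=S$ is proportional to $y^{|\partial S|}e^{2\alpha\beta|S|}R(\Lambda\setminus S)$, where $y=x^{1+\alpha/2}\leq x$. If $\beta\geq\beta_{0}$ lies to the left of $I$, then $2\alpha\beta<u^{4}<ux^{3}<x^{4}-ax^{5}$. By \eqref{twosided}, Proposition 1 applies to $\cB$ with some $\lambda<1$ independent of $\Lambda$. If $\beta$ lies to the right of $I$, then $2\alpha\beta>u^{4}>ux^{3}>x^{4}+ax^{5}$, and it applies to $\Lambda\setminus\cB$. Therefore
\begin{equation}\label{outside}
\limsup\langle\rho\rangle\leq cx^{4}\ \mbox{ left of } I,\qquad
\liminf\langle\rho\rangle\geq 1-cx^{4}\ \mbox{ right of } I.
\end{equation}

{\bf Step 2: near the transition, the energy determines $\rho$.} Put
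$$\kappa=4u^{4}+2\alpha,\qquad \hat\rho=(8u^{4}-H/N)/\kappa.$$
We claim that for $\beta\in J$
\begin{equation}\label{close}
\limsup\langle|\rho-\hat\rho|\rangle=O(u^{1/2}).
\end{equation}
Let $|t|\leq u^{1/2}$ and $b=\beta+t$, and write $R_{b}$ for $R$ at the inverse temperature $b$. Then
$$Z_{t}:=\sum_{X}e^{-bH-t\kappa|\cB|}=\sum_{S}y_{b}^{|\partial S|}e^{h|S|}R_{b}(\Lambda\setminus S),$$
where $y_{b}=e^{-b(1+\alpha/2)}$ and $h=2\alpha\beta-4tu^{4}$. Each of the numbers $h$, $e^{-4b}$, and $y_{b}^{4}$ equals $u^{4}(1-4t)+O(u^{5})$. By \eqref{twosided}, uniformly in $S$,
$$e^{h|S|}R_{b}(\Lambda\setminus S)=\exp\bigl(N[u^{4}(1-4t)+O(u^{5})]\bigr).$$
Together with (F2), this gives $N^{-1}\log Z_{t}=2u^{4}(1-4t)+O(u^{5})$ for large $\Lambda$. Hence
$$\bigl\langle e^{-t\kappa N(\rho-\hat\rho)}\bigr\rangle=e^{8tu^{4}N}Z_{t}/Z_{0}=e^{N\,O(u^{5})}.$$
Adding these identities for $t=\pm u^{1/2}$ and using Jensen's inequality, we get
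$$u^{1/2}\kappa N\langle|\rho-\hat\rho|\rangle\leq\log 2+N\,O(u^{5}).$$
Since $\kappa\geq 4u^{4}$, this proves \eqref{close}.
\vspace{2mm}

{\bf Step 3: intermediate values of $\rho$ are unlikely.} This is a standard use of (F3); compare \cite{kosh,biko}. Let $\beta\in J$, and let $\Lambda$ be a square torus of even side $L\geq 4$. Consider the event that a specified side of a unit square is in $\partial\cB$. If all its reflections occur, then $|\partial\cB|\geq N/2$, and so $H\geq H(X^{B})+N/2$ by \eqref{energy2}. This has probability at most $3^{N}x^{N/2}$. By (F3), the probability that each of $m$ given unit squares has some side in $\partial\cB$ is at most $(12x^{1/2})^{m}$.

The bonds dual to $\partial\cB$ form a graph with even degrees, so they split into simple circuits. If $i\in\cB$ and $j\notin\cB$, a path from $i$ to $j$ crosses one of these circuits an odd number of times. Either this circuit has length at least $L$, or it is contractible and surrounds $i$ or $j$. There are at most $2m^{2}3^{m}$ such circuits of length $m$, and each visits $m$ distinct unit squares. Averaging over $i$ and $j$, we obtain
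\begin{equation}\label{gap}
\langle\rho(1-\rho)\rangle\leq\sum_{m\geq 4}2m^{2}(36x^{1/2})^{m}=O(u^{2}).
\end{equation}

{\bf Step 4: there is only one transition.} Let $J'$ be the dense set of points of $J$ at which $p$ is differentiable. By (F1), for $\beta\in J'$ the bounded variable $\hat\rho$ converges in probability to
$$r(\beta)=(8u^{4}+p'(\beta))/\kappa,$$
which does not depend on the shapes of the tori. The distance from $r(\beta)$ to $\{0,1\}$ is at most $|r(\beta)-\rho|+2\rho(1-\rho)$. Taking expectations on even square tori and using \eqref{close} and \eqref{gap}, we see that this distance is $O(u^{1/2})$.

We return to arbitrary tori and define
$$\beta_{c}=\sup\{\beta\in J':\ r(\beta)<1/2\}.$$
By \eqref{outside} and \eqref{close}, $r<1/2$ at the points of $J'$ to the left of $I$, and $r>1/2$ at those to the right. Thus $\beta_{c}\in I$.

On each torus $\langle\hat\rho\rangle$ is nondecreasing in $\beta$, because the derivative of $\langle H\rangle$ is minus the variance of $H$. Let $\beta\in I$.
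\begin{itemize}
\item If $\beta<\beta_{c}$, there is $\beta'\in J'$ with $\beta'>\beta$ and $r(\beta')<1/2$. So at $\beta$ we have $\limsup\langle\hat\rho\rangle\leq r(\beta')=O(u^{1/2})$.
\item If $\beta>\beta_{c}$, any $\beta'\in J'\cap(\beta_{c},\beta)$ has $r(\beta')\geq 1/2$. So at $\beta$ we have $\liminf\langle\hat\rho\rangle\geq r(\beta')\geq 1-O(u^{1/2})$.
\end{itemize}
By \eqref{close}, bounds of the same form hold for $\langle\rho\rangle$. Combining them with \eqref{outside} and \eqref{boundA}, we get
$$\limsup\muL(X_{i}\neq k)\leq 2ce^{-4\beta_{0}}+O(u^{1/2}),$$
with $k=C$ for $\beta_{0}<\beta<\beta_{c}$ and $k=B$ for $\beta>\beta_{c}$. The right-hand side is below $\epsilon$ when $\alpha$ is small. We take $T_{c}=1/\beta_{c}$. The last assertion of Theorem 2 follows from $\beta_{c}=\beta_{*}+O(u)$. \hfill$\Box$

\section{}

Here we pass to the thermodynamic limit. To handle arbitrary boundary conditions we use a comparison with a model in a magnetic field, as is done in \cite{mipe}.

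\begin{prop}
In Example 1 with $T\leq 1/4$, there is exactly one Gibbs state on ${\bf Z}^{2}$. Consequently the measures $\muL$, as well as finite-volume Gibbs measures with arbitrary boundary conditions, converge to it.
\end{prop}

{\bf Proof}: The Ising measure with parameters $(y,\lambda)$, $0<y<1$, in a box $V\subset{\bf Z}^{2}$ gives the weight $y^{|\partial S|}\lambda^{|S\cap V|}$ to a set $S$ prescribed outside $V$. Only bonds meeting $V$ are counted. We use the following facts.

\begin{itemize}
\item[(a)] This measure increases stochastically with $\lambda$ and with the prescribed set. It decreases when the weights are multiplied by a nonnegative nonincreasing function. These are consequences of the FKG inequality \cite[Chapter 3]{frve}.

\item[(b)] For $\lambda\neq 1$, its infinite-volume limit does not depend on the boundary condition. This follows from the Lee--Yang theorem \cite[Chapter 3]{frve}.

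\item[(c)] The limit with $\lambda=1$ and the empty boundary condition can be coupled with independent bond percolation of density $(1-y)/(1+y)$ so that $S$ meets no infinite open cluster. This follows from the Edwards--Sokal coupling and the comparison inequality for random-cluster measures \cite{grimrc}.

\item[(d)] In independent bond percolation on ${\bf Z}^{2}$ of density above $1/2$, almost surely every box is surrounded by an open circuit belonging to the infinite cluster \cite[Chapter 11]{grimperc}.

\item[(e)] Two Gibbs states of a nearest-neighbor interaction coincide if independent samples from them almost surely have no infinite path of sites at which they differ \cite{berg}.
\end{itemize}
By (a) and (b), the coupling in (c) also exists for the infinite-volume measure with any $\lambda<1$.

Take a Gibbs state of the game and condition on the configuration outside $V$. Formula \eqref{energy} remains valid up to a constant, and \eqref{onesite} remains valid for $D\cup\{j\}\subset V$. By (a), $\cB$ is dominated by the Ising measure with parameters $(x,(1+x^{4})^{-1})$ and the full boundary condition. Given $\cB$, the set $\cA$ follows an Ising measure with parameters $(x^{3/4},x)$, conditioned to avoid $\cB$. It is dominated by the unconditioned measure with the full boundary condition, which does not depend on $\cB$. So the pair $(\cA,\cB)$ is dominated by the product of these two measures.

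Let $V$ increase to ${\bf Z}^{2}$, apply (c) to each factor, and intersect the two percolations. We obtain a coupling of the Gibbs state with independent percolation of density
$$q=\frac{1-x}{1+x}\cdot\frac{1-x^{3/4}}{1+x^{3/4}}>0.8$$
in which all sites of infinite open clusters play $C$.

Do this independently for two Gibbs states and intersect the percolations again. Since $q^{2}>1/2$, (d) shows that every box is surrounded by a circuit on which both samples equal $C$. By (e), the two states coincide. Every limit point of the finite-volume measures is a Gibbs state, so convergence follows by compactness. \hfill$\Box$

\end{document}
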